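\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\sf F}}
\newcommand{\op}[1]{\|#1\|_{\sf op}}
\newcommand{\ltwo}[1]{\|#1\|_{L^2}}
\renewcommand{\hat}{\widehat}

\title{What Can Pretraining Learn About a Deep Representation?\\
Efficient Recovery and an Inverse-Square Law for Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of in-context learning (ICL) with representations, all tasks are linear functions of one fixed leaky ReLU network with random orthogonal weights. Probes indicate that pretrained transformers compute this representation, but the accompanying theory takes its weights as given. This paper asks how much of the network the pretraining prompts reveal, and how much can be extracted efficiently. For width $d$ and any depth up to a constant multiple of $\log d$, we learn the representation to inverse-polynomial error from prompts with two noisy examples each. The running time is a polynomial whose degree does not depend on the depth, and the resulting predictor is nearly Bayes-optimal at every context length. The hidden layers behave differently. For $\ell$ above a constant, the best relative squared error for the $\ell$-th weight matrix from polynomially many examples is $d^{-\Theta(1/\ell^2)}$. Our algorithm attains this rate, and no estimator improves on it, whatever its running time. Thus a layer can be recovered exactly when $\ell=o(\sqrt{\log d})$, while the representation remains learnable well past that depth. The algorithm rests on an order-three moment tensor of the prompts that has one rank-one term for each neuron of every layer.
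\end{abstract}

\section{Introduction}

A pretrained model that learns in context combines two sources of information: the examples in its prompt, and the structure that the pretraining tasks had in common. \citet{guo2023} proposed a clean model of this combination. Every task is a fresh linear function of a shared representation $\Phi^\star$, which in their experiments is a normalized multi-layer perceptron with random orthogonal weights. They construct transformers that evaluate such a network and then run ridge regression on its output, and their probes find $\Phi^\star$ in the lower layers of trained transformers.

The construction is handed the weights of $\Phi^\star$, and the trained transformer is not. It never sees a value of $\Phi^\star$, only noisy projections on unknown directions that change with every prompt. The probes therefore raise two questions. Can a deep representation be learned efficiently from such data? And does learning it mean learning the network that generated it?

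We answer both questions for networks of width $d$ and depth $L\le c_0\log d$. The first answer is yes. The second depends on the layer, with a threshold at depth $\sqrt{\log d}$. Our results are the following.
\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item We learn $\Phi^\star$ up to an orthogonal map with error $d^{-\Omega(1)}$, in time $d^{O(1)}$, from prompts of two examples. Both exponents are absolute constants. Ridge regression on the learned features has inverse-polynomial excess ICL risk at every context length (Section~\ref{sec:rep}).
\item The same algorithm estimates the $\ell$-th weight matrix with relative squared error $d^{-\Omega(1/\ell^2)}$, however many of the $L$ layers lie above it (Section~\ref{sec:layers}).
\item We prove a matching information-theoretic lower bound $d^{-O(1/\ell^2)}$, which allows noiseless labels and long prompts. The bounds match on both sides of the threshold: above it, the recoverable fraction of layer $\ell$ is $\Theta(\log d/\ell^2)$ (Section~\ref{sec:layers}).
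\item We show that a low-order moment of the prompts is approximately a sum of rank-one terms indexed by the neurons, and that a neuron's layer can be read from its own term (Propositions~\ref{prop:tensor} and~\ref{prop:recover}).
\end{itemize}

\section{Related work}

\paragraph{In-context learning and shared representations}
\citet{guo2023} give an expressivity theorem and, through \citet{bai2023}, a sample bound for empirical risk minimization. They do not bound the cost of that minimization. Efficient multi-task methods are known for a shared linear subspace \citep{kong2020,tripuraneni2021}, and \citet{cai2026} give sharp rates for estimating such a subspace. \citet{collins2024} recover a shared subspace by training a two-layer network. Multiplying two labels of one task to average out its parameter is a device from this literature \citep{kong2020}.

\paragraph{Learning neural networks}
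Moment methods learn networks with one hidden layer \citep{janzamin2015,bakshi2019,diakonikolas2026}. Guarantees for deeper networks use sparse connections \citep{arora2014}, recover only the lowest layer \citep{goel2019}, or take time exponential in the number of neurons \citep{chen2020}. The closest guarantee for dense random networks is that of \citet{daniely2023}. They reach error $\varepsilon$ at constant depth in time $d^{\mathrm{poly}(1/\varepsilon)}$, with an exponent that also grows with the depth. They allow arbitrary input distributions on the sphere and a single output, whereas we use Gaussian inputs and many tasks. In return we get a fixed exponent, inverse-polynomial error and logarithmic depth.

\paragraph{Entangled weights and tensor decomposition}
\citet{fiedler2021} expand the Hessian of a smooth deep network at a point in terms of ``entangled weights''. They recover these from queries under conditions on the network, and assign them to layers by heuristics for depth at most three. Our vectors $v_\alpha$ are averaged versions of their entangled weights. The first-order part of our averaged chain rule is related to the linearization of deep random features \citep{schroder2023}. Our decomposition step adapts the spectral clipping and random contraction of \citet{schramm2017}, and lifting an order-three tensor to order six follows an idea of \citet{ding2022}.

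\paragraph{Signal propagation and identifiability}
Correlations in deep ReLU networks approach one at rate $\ell^{-2}$ \citep{hayou2019}, so deep neurons fluctuate little compared with their means \citep{luther2019}. It is also known that ReLU networks can have symmetries besides scaling and permutation \citep{grigsby2023}. Our lower bound builds on these observations. We do not know of an earlier layerwise recovery rate for these networks.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The representation}
We use the representation from the experiments of \citet{guo2023}, with hidden width equal to the input dimension $d$ as in their base setting. Fix $\rho\in(0,1)$, let $\sigma_\rho(t)=\max\{t,\rho t\}$, and let $B_1,\dots,B_L$ be independent Haar orthogonal $d\times d$ matrices. Define
\[
h_0(x)=x,\qquad z_\ell=B_\ell h_{\ell-1},\qquad h_\ell=\sigma_\rho(z_\ell),\qquad \Phi^\star=h_L/|h_L|,
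\]
where $|\cdot|$ is the Euclidean norm. The learner knows $L$ and $\rho$.

\paragraph{In-context learning}
A prompt is generated by drawing a fresh, unobserved $w\sim\normal(0,I_d)$ and then examples
\[
x_i\sim\normal(0,I_d),\qquad y_i=\ip{w}{\Phi^\star(x_i)}+\sigma\xi_i,\qquad \xi_i\sim\normal(0,1),
\]
with all draws independent. For a feature map $\Phi$ and $\sigma>0$, let $\hat y_i^{\,\Phi}=\ip{\hat w_i}{\Phi(x_i)}$, where $\hat w_i$ minimizes $\sum_{j<i}(\ip{w}{\Phi(x_j)}-y_j)^2+\sigma^2|w|^2$. The Bayes predictor is $\hat y_i^{\,\Phi^\star}$, so the excess squared loss of $\hat y_i^{\,\Phi}$ is $\E(\hat y_i^{\,\Phi}-\hat y_i^{\,\Phi^\star})^2$.

\paragraph{Notation}
Throughout, $G\sim\normal(0,1)$ and $\varphi$ is its density. For a function $f$ of $x\sim\normal(0,I_d)$, write $\bar f=f-\E_xf$. We identify $S\subset[d]$ with the diagonal projector on its coordinates. Running times count real arithmetic operations.

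\section{Pretraining with representations}

\subsection{Learning the representation}\label{sec:rep}

Replacing $\Phi^\star$ by $O\Phi^\star$ for an orthogonal $O$ does not change the law of a prompt, so recovery is only possible up to such a map. A prompt with one example is useless, because its label is $\normal(0,1+\sigma^2)$ whatever the input.

\paragraph{Theory}
Two examples per prompt are enough, even for an efficient learner. The proof is in Appendix~\ref{app:rep}.

\begin{theorem}[Efficient pretraining up to logarithmic depth]\label{thm:rep}
Let $c_1=10^{-4}$. For every $\rho\in(0,1)$ there are $c_0>0$ and a randomized algorithm with the following property. Let $\sigma\ge0$, $d\ge d_0(\rho,\sigma)$ and $L\le c_0\log d$. Given $d^5$ prompts of two examples each, the algorithm runs in time $O(d^{19})$ and outputs a map $\hat\Phi$. With probability at least $1-d^{-c_1}$ over the weights, the prompts and the algorithm:
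\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There is an orthogonal $O$ with $\E_x|\hat\Phi(x)-O\Phi^\star(x)|^2\le d^{-c_1}$.
\item If $\sigma>0$, then on fresh prompts of any length $N$,
\[
\frac1N\sum_{i=1}^N\E\big(\hat y_i^{\,\hat\Phi}-\hat y_i^{\,\Phi^\star}\big)^2\le(1+\sigma^{-2})\,d^{-c_1}.
\]
\end{enumerate}
\end{theorem}

The map $\hat\Phi$ is a normalized leaky ReLU network with $L$ hidden layers, biases and skip connections. For scale, the best constant approximation to $\Phi^\star$ has squared error of order $L^{-2}$. We have not optimized the exponents.

\paragraph{Proof techniques}
Each neuron $\alpha=(\ell,k)$ has an average slope. Replace every activation by multiplication with this slope, and let $V_\ell$ be the resulting linear map from $x$ to the preactivations of layer $\ell$. Let $v_\alpha$ be the $k$-th row of $V_\ell$ and $u_\alpha$ the $k$-th column of $V_\ell^{-1}$. For a prompt $(x,y,x',y')$ we prove a regularized form of the identity
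\begin{equation}\label{eq:key}
\E\big[yy'\,xx'^\top\big]^{-1}\;\E\big[yy'\;x\otimes(x'x'^\top-I)\big]\ \approx\ \sum_{\alpha\in[L]\times[d]}\lambda_\alpha\,u_\alpha\otimes v_\alpha\otimes v_\alpha ,
\end{equation}
where $\lambda_\alpha>0$ measures how often neuron $\alpha$ is near its kink. The reason is that the second-order chain rule survives averaging over $x$ (Lemma~\ref{lem:chain}), and the inverse Jacobian times the Hessian is additive over layers.

All layers thus appear in one tensor. We decompose it once, which avoids compounding the error of a layer-by-layer procedure. The angle between $u_\alpha$ and $v_\alpha$ concentrates at a value that increases strictly from the second layer on, and this identifies the layer. Neurons with tiny $\lambda_\alpha$ are not found, but they act almost linearly. Their effect is contained in the products $\ip{v_\alpha}{u_\beta}$ between the neurons that are found, which become the weights of $\hat\Phi$.

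\subsection{Learning the hidden layers}\label{sec:layers}

Neurons can be relabeled freely, so we measure an estimate $\hat B$ of layer $\ell$ by
\[
\err_\ell(\hat B)=\min_{\Pi,\Pi'}\ \frac1d\,\fro{\hat B-\Pi B_\ell\Pi'}^2,
\]
where $\Pi,\Pi'$ range over permutation matrices. The zero matrix has error $1$, so $1-\err_\ell$ is the fraction of the layer that has been recovered.

\paragraph{Theory}
The next result determines $\log(1/\err_\ell)$ up to a constant factor. The proof is in Appendix~\ref{app:layers}.

\begin{theorem}[Inverse-square law]\label{thm:layers}
In the setting of Theorem~\ref{thm:rep}, the following hold for sufficiently large $d$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There is $c=c(\rho)>0$ such that the same algorithm also outputs $\hat B_1,\dots,\hat B_L$ which, with probability at least $1-d^{-c_1}$, satisfy
\[
\err_\ell(\hat B_\ell)\le d^{-c/\ell^2}\qquad\text{for all }\ell\in[L].
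\]
\item For every $K\ge1$ there are $C$ and $\ell_0$, depending only on $\rho$ and $K$, with the following property. Let $\ell_0\le\ell\le L$, and let $\hat B$ be any estimator based on at most $d^K$ examples, divided into prompts in any fixed way. Then with probability at least $1-d^{-c_1}$,
\[
\err_\ell(\hat B)\ge d^{-C/\ell^2}.
\]
\end{enumerate}
\end{theorem}

Layer $\ell$ can therefore be estimated consistently from polynomially many examples if and only if $\ell=o(\sqrt{\log d})$, and in that case polynomial time suffices. For $\ell\ge\sqrt{\log d}$ the best recoverable fraction is $\Theta(\log d/\ell^2)$. At depth $L=\lfloor c_0\log d\rfloor$, pretraining can reach the Bayes risk up to an inverse polynomial, although no estimator recovers more than a vanishing fraction of the weights. For $\ell<L$, the proof of (b) applies even if the estimator observes the vectors $\Phi^\star(x_i)$.

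\paragraph{Proof techniques}
In layer $\ell$, the mean of a typical preactivation is about $\ell$ times its standard deviation. A neuron changes sign on a polynomial sample only if this ratio is $O(\sqrt{\log d})$. The fraction of such neurons is $\Pr(|G|\le u)$ with $u\asymp\sqrt{\log d}/\ell$. The remaining neurons can be rotated among themselves without changing the data. A weight is recoverable when both of its endpoints change sign often enough, so the error is about $1-\Pr(|G|\le u)^2$. Comparing the square $[-u,u]^2$ with its inscribed and circumscribed discs gives
\begin{equation}\label{eq:square}
e^{-u^2}\le 1-\Pr(|G|\le u)^2\le e^{-u^2/2},
\end{equation}
which is why one formula covers both sides of the threshold.

\section{Conclusion}

Two-example prompts determine a random representation of logarithmic depth in polynomial time, while its $\ell$-th layer is determined only to error $d^{-\Theta(1/\ell^2)}$. Finding the representation inside a model thus need not mean that the model has learned the network behind it.

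Our results have several limitations. The algorithm is spectral, and we do not show that gradient training of a transformer matches it. The guarantees are asymptotic, with large exponents, and say nothing at the experimental dimension $d=20$. Other widths and input distributions remain open, as does the learnability of $\Phi^\star$ beyond logarithmic depth.

\appendix

\section{Technical tools}

\paragraph{Conventions}
Constants $c,C>0$ depend only on $\rho$ unless stated otherwise, and $d$ is large. We write $X\lesssim Y$ or $X=\tO(Y)$ when $|X|\le e^{CL}(\log d)^CY$. Finitely many such constants $C$ occur, and we choose $c_0\le1$ so that every hidden factor is at most $d^{10^{-5}}$. In each induction over layers, the previous errors are multiplied by a true constant, so the result stays within this notation. Set
\[
\theta=d^{-1/1000},\qquad \tau=\sqrt{\tfrac12\log(1/\theta)},\qquad\text{so that } e^{-\tau^2/2}=\theta^{1/4}.
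\]
``With high probability'' (w.h.p.) means with probability $1-\tO(\theta^{1/8})$, which is at least $1-d^{-c_1}$. For vectors, matrices and tensors, $X\approx Y$ means $\fro{X-Y}\lesssim\theta^{32}\sqrt d$. Note that $\theta^{32}\sqrt d\ge d^{1/3}$. A matrix acts on a tensor through its first mode. A \emph{flattening} of an order-three tensor is the matrix with one mode as rows and the other two as columns.

For scalar $f$, let $Jf=\E[f(x)x]$ and $Hf=\E[f(x)(xx^\top-I)]$. For vector-valued $f$ we stack these, with the output coordinate as first index. We use four standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{Gaussian analysis.} We have $\mathrm{Var}f\le\E|\nabla f|^2$. Hence a $1$-Lipschitz map $h$, such as $h_\ell$ or $z_\ell$, satisfies $\ltwo{A\bar h}\le\fro A$ for every matrix $A$. A $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. If $x_t=tx+\sqrt{1-t^2}\,x'$ with $x'$ an independent copy and $t\in(0,1]$, and $f_k$ is the degree-$k$ Hermite part of $f$, then
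\[
\E f(x)f(x_t)=\sum_{k\ge0}t^k\ltwo{f_k}^2\ge t^2\big[(\E f)^2+|Jf|^2+\tfrac12\fro{Hf}^2\big].
\]
\item \emph{Haar concentration} \citep[Chapter~5]{meckes2019}. On $S^{m-1}$, or on a product of groups $SO(m_i)$ with $m_i\ge m\ge3$, a function that is $1$-Lipschitz in Euclidean or Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-cmt^2}$.
\item \emph{Gaussian matrix series} \citep{tropp2012}. If symmetric $n\times n$ matrices satisfy $\op{\sum_iT_i^2}\le1$ and the $g_i$ are independent standard normals, then $\Pr(\op{\sum_ig_iT_i}\ge t)\le2ne^{-t^2/2}$.
\item \emph{Clipping} \citep[see][]{schramm2017}. To clip a matrix at $b$ is to replace each singular value $s$ by $\min\{s,b\}$. This is the Frobenius projection on a convex set, so it is $1$-Lipschitz. It is also multiplication by a contraction, so clipping one flattening of a tensor does not increase the operator norms of the others.
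\end{enumerate}

\begin{lemma}[Blocks of a Haar matrix]\label{lem:blocks}
W.h.p., for all $\ell\in[L]$ and all $S,S'\subset[d]$,
\[
\Big|\fro{SB_\ell S'}^2-\frac{|S||S'|}d\Big|\le C\sqrt d,\qquad
\sum_k\Big(|SB_\ell e_k|-\sqrt{|S|/d}\Big)^2\le C\sqrt d .
\]
\end{lemma}
\begin{proof}
The function $B\mapsto\fro{SBS'}$ is $1$-Lipschitz, is at most $\sqrt d$, and has mean square $|S||S'|/d$. It is unchanged by negating a row, so (F2) applies. A large constant deviation allows a union bound over the $4^d$ pairs, which gives the first claim. For the second, use $(\sqrt a-\sqrt b)^2\le|a-b|$ and apply the first claim to $S'=\{k:|SB_\ell e_k|^2\ge|S|/d\}$ and to its complement.
\end{proof}

\section{Proofs for Section~\ref{sec:rep}}\label{app:rep}

\subsection{Properties of a typical network}

Let $\gamma=(1+\rho^2)/2$ and $\beta=(1-\rho)^2/(2\pi\gamma)\le1/\pi$, and put
\[
\kappa(\cos\vartheta)=\cos\vartheta+\beta(\sin\vartheta-\vartheta\cos\vartheta),\qquad\vartheta\in[0,\pi].
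\]
By the arc-cosine formula \citep{cho2009}, standard normals with correlation $r$ satisfy $\E\sigma_\rho(G)\sigma_\rho(G')=\gamma\kappa(r)$. Define deterministic numbers
\[
\vartheta_1=\pi/2,\quad\cos\vartheta_{\ell+1}=\kappa(\cos\vartheta_\ell),\quad
M_\ell^2=\gamma^{\ell-1}\cos\vartheta_\ell,\quad s_\ell^2=\gamma^{\ell-1}(1-\cos\vartheta_\ell).
\]
Let $m_\ell=\E_xh_\ell$ and $\mu_\ell=\E_xz_\ell=B_\ell m_{\ell-1}$. In particular $\mu_1=0$.

\begin{lemma}[Means and fluctuations]\label{lem:mf}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $\ell\ge2$ we have $c\ell\le M_\ell/s_\ell\le C\ell$. For $\ell\le L+1$ we have $1/s_\ell\lesssim1$.
\item W.h.p., for all $1\le\ell\le L+1$,
\[
\big(|m_{\ell-1}|^2/d-M_\ell^2\big)^2+\E_x\big(|h_{\ell-1}|^2/d-\gamma^{\ell-1}\big)^2\le d^{-2/3}.
\]
Consequently $\E_x|\bar h_{\ell-1}|^2/d=s_\ell^2+O(d^{-1/3})$.
\item W.h.p., for $2\le\ell\le L$, the empirical distribution of $(\mu_{\ell k}/s_\ell)_{k\in[d]}$ is within Kolmogorov distance $\tO(d^{-1/3})$ of $\normal(0,M_\ell^2/s_\ell^2)$.
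\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\epsilon_\ell=1-\cos\vartheta_\ell$. Then $\epsilon_\ell-\epsilon_{\ell+1}=\beta\int_0^{\vartheta_\ell}t\sin t\,dt$. This is of order $\epsilon_\ell^{3/2}$, and it is at most $\beta\vartheta_\ell\epsilon_\ell\le\epsilon_\ell/2$. Hence $\epsilon_{\ell+1}^{-1/2}-\epsilon_\ell^{-1/2}\asymp1$ and $\epsilon_\ell\asymp\ell^{-2}$. Also $\cos\vartheta_\ell\ge\beta$ for $\ell\ge2$.

(b) For independent $x,x'$, let $\Sigma_\ell$ be the Gram matrix of $h_{\ell-1}(x),h_{\ell-1}(x')$, divided by $d$. Let $\Sigma_\ell^*$ have diagonal entries $\gamma^{\ell-1}$ and off-diagonal entries $M_\ell^2$. Put $\mathcal K(\Sigma)=\E\sigma_\rho(Z)\sigma_\rho(Z)^\top$ for $Z\sim\normal(0,\Sigma)$. Then $\mathcal K(\Sigma^*_\ell)=\Sigma^*_{\ell+1}$, and homogeneity of $\sigma_\rho$ gives $\E_{B_\ell}\Sigma_{\ell+1}=\mathcal K(\Sigma_\ell)$.

We claim that $\fro{\mathcal K(\Sigma)-\mathcal K(\Sigma_\ell^*)}\le C\fro{\Sigma-\Sigma_\ell^*}$. Rescale so that $\Sigma_\ell^*$ has unit diagonal. Within distance $1/2$ of $\Sigma^*_\ell$, the claim follows from $\kappa'(\cos\vartheta)=1-\beta\vartheta\in[0,1]$. Farther away, it follows from $\fro{\mathcal K(\Sigma)}\le2\fro\Sigma$.

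The entries of $\Sigma_{\ell+1}$ are $2(|x|^2+|x'|^2)/d$-Lipschitz in $B_\ell$. The images of two vectors have the same law under $O(d)$ and $SO(d)$, so (F2) applies. Thus $\Delta_\ell=(\E\fro{\Sigma_\ell-\Sigma_\ell^*}^2)^{1/2}$, with expectation over inputs and weights, satisfies $\Delta_1\le Cd^{-1/2}$ and $\Delta_{\ell+1}\le C\Delta_\ell+Cd^{-1/2}$. So $\Delta_\ell^2\lesssim1/d$. Since $|m_{\ell-1}|^2/d=\E_{x,x'}(\Sigma_\ell)_{12}$, the inequalities of Jensen and Markov give (b).

(c) Given the earlier layers, $\mu_\ell$ has the law of $|m_{\ell-1}|g/|g|$ with $g\sim\normal(0,I_d)$. In this coupling, w.h.p.\ $\mu_{\ell k}=M_\ell g_k+\tO(d^{-1/3})$ for all $k$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to $g$, and note that the limiting density is bounded by (a).
\end{proof}

Define the average slope and the nonlinear part of a neuron with mean $\mu$ in layer $\ell$ by
\[
a_\ell(\mu)=\rho+(1-\rho)\Pr(G\le\mu/s_\ell),\qquad
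\psi_{\ell,\mu}(t)=\sigma_\rho(\mu+t)-\E\sigma_\rho(\mu+s_\ell G)-a_\ell(\mu)t .
\]
Then $a_\ell'(\mu)=(1-\rho)\varphi(\mu/s_\ell)/s_\ell\le1/s_\ell$. The function $\psi_{\ell,\mu}$ is $1$-Lipschitz, with $|\psi_{\ell,\mu}(0)|\le1$. Under $\normal(0,s_\ell^2)$ its Hermite expansion begins with $\frac12a'_\ell(\mu)(t^2-s_\ell^2)$. Let
\[
A_\ell=\mathrm{diag}\big(a_\ell(\mu_{\ell k})\big)_{k},\qquad F_0=I,\qquad V_\ell=B_\ell F_{\ell-1},\qquad F_\ell=A_\ell V_\ell,\qquad U_\ell=V_\ell^{-1}.
\]
The singular values of $V_\ell$ and $F_\ell$ lie in $[\rho^L,1]$. For $\alpha=(\ell,k)$ put
\[
v_\alpha=V_\ell^\top e_k,\quad u_\alpha=U_\ell e_k,\quad \lambda_\alpha=\frac{a_\ell'(\mu_{\ell k})}{a_\ell(\mu_{\ell k})},\qquad
\Gamma=\sum_\alpha\lambda_\alpha\,u_\alpha\otimes v_\alpha\otimes v_\alpha,\qquad Q=F_L^\top F_L .
\]
Each layer contributes to $\Gamma$ a diagonal tensor multiplied by $U_\ell,V_\ell^\top,V_\ell^\top$ in its three modes. So all flattenings of $\Gamma$ have operator norm at most the known number $K_0=L\rho^{-L-1}/\min_{\ell\le L}s_\ell\lesssim1$. Finally, define
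\[
p_\ell^2=\prod_{j<\ell}\E\,a_j(M_jG)^2,\qquad q_\ell^2=\prod_{j<\ell}\E\,a_j(M_jG)^{-2}.
\]

\begin{lemma}[Geometry of the neurons]\label{lem:geom}
We have $p_1q_1=p_2q_2=1$, and $p_{\ell+1}q_{\ell+1}\ge p_\ell q_\ell+c$ for $\ell\ge2$. Also $\ip{u_\alpha}{v_\alpha}=1$. W.h.p., for every $\alpha=(\ell,k)$ and $\alpha'\ne\alpha$,
\[
|\ip{u_\alpha}{v_{\alpha'}}|+|\ip{v_\alpha}{v_{\alpha'}}|\lesssim d^{-1/2},\qquad |v_\alpha|=p_\ell+\tO(d^{-1/3}),\qquad |u_\alpha|=q_\ell+\tO(d^{-1/3}).
\]
\end{lemma}
\begin{proof}
The variable $X=a_j(M_jG)^2\in[\rho^2,1]$ is constant for $j=1$. For $j\ge2$ it has variance at least $c$, by Lemma~\ref{lem:mf}(a). With an independent copy $X'$, the identity $\E X\,\E X^{-1}=1+\E\frac{(X-X')^2}{2XX'}$ gives the first claim.

Write $v_\alpha=F_{\ell-1}^\top b_\alpha$ and $u_\alpha=F_{\ell-1}^{-1}b_\alpha$, where $b_\alpha$ is row $k$ of $B_\ell$. Given the earlier layers, $b_\alpha$ is uniform on the sphere. Given also another row of $B_\ell$, it is uniform on the sphere orthogonal to that row. For each pair of neurons, apply (F2) to the row of the deeper one, or of either one if they share a layer. This bounds the inner products.

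By (F2) again, $|v_\alpha|^2$ and $|u_\alpha|^2$ are within $\tO(d^{-1/2})$ of $\fro{F_{\ell-1}}^2/d$ and $\fro{F_{\ell-1}^{-1}}^2/d$. The norm estimates follow by induction from
\[
\fro{F_\ell}^2=\sum_ka_\ell(\mu_{\ell k})^2|v_{\ell k}|^2,\qquad \fro{F_\ell^{-1}}^2=\sum_ka_\ell(\mu_{\ell k})^{-2}|u_{\ell k}|^2,
\]
and Lemma~\ref{lem:mf}(c), because $a_\ell^{\pm2}$ is monotone and at most $\rho^{-2}$.
\end{proof}

\subsection{The moment tensor}

\begin{lemma}[Averaged chain rule]\label{lem:chain}
Let $h:\R^d\to\R^d$ be $1$-Lipschitz, with mean $m$ and $s^2=\E|\bar h|^2/d>0$. Define $a$ and $\psi_\mu$ as above with $s$ in place of $s_\ell$. Let $b$ be uniform on the unit sphere, and put $\mu=\ip bm$, $v=(Jh)^\top b$ and $f=\psi_\mu(\ip b{\bar h})$. Then
\[
\E_b\Big[(\E_xf)^2+|Jf|^2+\fro{Hf-a'(\mu)vv^\top}^2\Big]\le Cs^{-2}d^{-1/12}.
\]
\end{lemma}
\begin{proof}
By (F1), $s\le1$ and $D=Jh$ has $\op D\le1$. Put $\nu=\fro D^2/d$ and $a'=a'(\mu)$. For $g\in\R^d$ define
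\[
f_g(x)=\psi_\mu(\ip g{\bar h(x)})-\tfrac{a'}2\big(\ip g{Dx}^2-\nu\big).
\]
Then $Jf_b=Jf$, $Hf_b=Hf-a'vv^\top$ and $\E_xf_b=\E_xf-\frac{a'}2(|v|^2-\nu)$. Since $\E_b(|v|^2-\nu)^2\le C/d$, it suffices to bound the Hermite parts of $f_b$ of degree at most two.

\emph{Step 1: a Gaussian row independent of $\mu$.} Let $n$ be a unit vector with $m=|m|n$. Write $b=b_1n+\sqrt{1-b_1^2}\,o$, where $o$ is uniform on the unit sphere of $n^\perp$ and independent of $b_1$. Let $g=g_1n+g_2o$, with fresh independent $g_1\sim\normal(0,1/d)$ and $g_2\ge0$, $dg_2^2\sim\chi^2_{d-1}$. Then $g\sim\normal(0,I/d)$ is independent of $\mu=b_1|m|$, and $\E|b-g|^4\le C/d^2$. By (F1), $\ltwo{f_b-f_g}\le|b-g|(1+a'|b+g|)$. Replacing $f_b$ by $f_g$ therefore costs $Cs^{-2}/d$ in mean square.

\emph{Step 2: noise stability of $f_g$.} Condition on $\mu$. Let $\Sigma$ be the Gram matrix of $\bar h(x),Dx,\bar h(x_t),Dx_t$, divided by $d$. Then $\E_gf_g(x)f_g(x_t)=\Psi(\Sigma)$, where
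\[
\Psi(\Sigma)=\E_{Z\sim\normal(0,\Sigma)}\big[\psi_\mu(Z_1)-\tfrac{a'}2(Z_2^2-\nu)\big]\big[\psi_\mu(Z_3)-\tfrac{a'}2(Z_4^2-\nu)\big].
\]
The mean $\Sigma^*=\E\Sigma$ has diagonal $(s^2,\nu,s^2,\nu)$, and $\Sigma^*_{14}=\Sigma^*_{23}=\Sigma^*_{24}=t\nu$. By the Hermite expansion of $\bar h$, the entry $q=\Sigma^*_{13}$ satisfies $t\nu\le q\le\min\{ts^2,\ t\nu+t^2s^2\}$. The Hermite expansion of $\psi_\mu$, together with $\E\psi_\mu(sG)^2\le1$, gives under $\Sigma^*$
\[
\E\psi_\mu(Z_1)\psi_\mu(Z_3)\le\tfrac12a'^2q^2+t^3,\quad
\E\psi_\mu(Z_1)(Z_4^2-\nu)=a't^2\nu^2,\quad
\E(Z_2^2-\nu)(Z_4^2-\nu)=2t^2\nu^2 .
\]
The terms of order $t^2$ cancel, and $\Psi(\Sigma^*)\le\frac12a'^2(q^2-t^2\nu^2)+t^3\le2t^3$.

The four vectors are centered $1$-Lipschitz functions of $(x,x')$, so the Poincar\'e inequality gives $\E\fro{\Sigma-\Sigma^*}^2\le C/d$. The integrand of $\Psi$ has gradient at most $Cs^{-2}(1+|Z|)^3$. Couple the two Gaussians through their covariance square roots, and use $\op{\Sigma^{1/2}-\Sigma^{*1/2}}\le\op{\Sigma-\Sigma^*}^{1/2}$. With H\"older's inequality this yields
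\[
\E|\Psi(\Sigma)-\Psi(\Sigma^*)|\le Cs^{-2}\,\E\big[(1+\op\Sigma)^{3/2}\op{\Sigma-\Sigma^*}^{1/2}\big]\le Cs^{-2}d^{-1/4}.
\]
By (F1), the expected squared norm of the parts of $f_g$ of degree at most two is at most $2t+Cs^{-2}d^{-1/4}t^{-2}$. Take $t=d^{-1/12}$.
\end{proof}

\begin{proposition}[One term per neuron]\label{prop:tensor}
From $d^5$ prompts one can compute, in time $O(d^9)$, a symmetric matrix $\hat Q$ with spectrum in $[\rho^{2L},1]$ and a tensor $\hat\Gamma$ with flattenings of norm at most $K_0$, such that w.h.p.\ $\hat Q\approx Q$ and $\hat\Gamma\approx\Gamma$.
\end{proposition}
\begin{proof}
Let $\psi_\ell(x)$ be the vector with entries $\psi_{\ell,\mu_{\ell k}}(\bar z_{\ell k}(x))$. By definition,
\begin{equation}\label{eq:split}
\bar h_\ell=A_\ell B_\ell\bar h_{\ell-1}+\bar\psi_\ell .
\end{equation}
Condition on $B_1,\dots,B_{\ell-1}$ satisfying Lemma~\ref{lem:mf}(b), and apply Lemma~\ref{lem:chain} to $h_{\ell-1}$ and each row of $B_\ell$. The value of $s$ there is $s_\ell+\tO(d^{-1/3})$. The derivatives in $s$ of $a(\mu)$, $a'(\mu)$ and $\E\sigma_\rho(\mu+sG)$ are at most $Cs^{-2}$, uniformly in $\mu$. Replacing $s$ by $s_\ell$ thus costs $\tO(d^{-2/3})$ in squared error per row. Summing over rows and using Markov's inequality, with $d^{-1/12}\le\theta^{83}$, we get w.h.p.
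\begin{equation}\label{eq:chain}
\E_x\psi_\ell\approx0,\qquad J\psi_\ell\approx0,\qquad H\psi_\ell\approx\sum_ka_\ell'(\mu_{\ell k})\,e_k\otimes\tilde v_{\ell k}\otimes\tilde v_{\ell k},
\end{equation}
where $\tilde v_{\ell k}$ is row $k$ of $B_\ell Jh_{\ell-1}$.

Since $\op{A_\ell B_\ell}\le1$, \eqref{eq:split} gives $Jh_\ell\approx F_\ell$ by induction. We may therefore replace $\tilde v_{\ell k}$ by $v_{\ell k}$ in \eqref{eq:chain}. Now apply $F_\ell^{-1}H$ to \eqref{eq:split}. Using $F_\ell^{-1}A_\ell B_\ell=F_{\ell-1}^{-1}$ and $F_\ell^{-1}e_k=u_{\ell k}/a_\ell(\mu_{\ell k})$, we obtain
\[
F_\ell^{-1}Hh_\ell\approx F_{\ell-1}^{-1}Hh_{\ell-1}+\sum_k\lambda_{\ell k}\,u_{\ell k}\otimes v_{\ell k}\otimes v_{\ell k}.
\]
As $Hh_0=0$, summing gives $Hh_L\approx F_L\Gamma$. By (F1), $Jh_L$ and the first flattening of $Hh_L$ have operator norm at most $\sqrt2$. Hence $(Jh_L)^\top Jh_L\approx Q$ and $(Jh_L)^\top Hh_L\approx Q\Gamma$.

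Let $R^2=d\gamma^L$. By Lemma~\ref{lem:mf}(b), $\ltwo{R\Phi^\star-h_L}^2\le\E(R^2-|h_L|^2)^2/R^2\lesssim d^{1/3}$. Replacing $h_L$ by $R\Phi^\star$ thus changes $J$ and $H$ by $\tO(d^{1/6})$, and the two products by $\tO(d^{1/3})$, in Frobenius norm. Since $\E[yy'\mid x,x']=\ip{\Phi^\star(x)}{\Phi^\star(x')}$, we conclude that
\[
R^2\,\E[yy'xx'^\top]\approx Q,\qquad R^2\,\E[yy'\,x\otimes(x'x'^\top-I)]\approx Q\Gamma .
\]
We have $\E[y^2y'^2\mid x,x']\le3(1+\sigma^2)^2$. So the empirical versions $\tilde Q,\tilde K$ of these moments have expected squared error $\tO(d^2\cdot d^3/d^5)=\tO(1)$, and w.h.p.\ they satisfy the same relations.

Let $\hat Q$ be the Frobenius projection of $\tilde Q$ on the symmetric matrices with spectrum in $[\rho^{2L},1]$. Then $\hat Q\approx Q$, and
\[
\hat Q^{-1}\tilde K-\Gamma=\hat Q^{-1}(\tilde K-Q\Gamma)+\hat Q^{-1}(Q-\hat Q)\Gamma\approx0 .
\]
Obtain $\hat\Gamma$ by clipping the three flattenings of $\hat Q^{-1}\tilde K$ at $K_0$ in turn, and apply (F4).
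\end{proof}

\subsection{Extracting the neurons}

The next lemma uses the random contraction method of \citet{schramm2017}. We give a proof because we need unequal weights and a bound on the number of false outputs.

\begin{lemma}[Robust orthogonal decomposition]\label{lem:decomp}
Let $n$ be large, let $f_1,\dots,f_m\in\R^n$ be orthonormal, let $w_\alpha\in[0,1]$, and let $\eta>0$ be below a small absolute constant. Suppose that $T=\sum_\alpha w_\alpha f_\alpha^{\otimes3}+E$ is symmetric, its flattenings have norm at most $1$, and $\fro E^2\le\eta^3m$. Given $T$ and $\eta$, one can compute in time $O(n^{9.5})$ a list of unit vectors such that, with probability at least $1-ne^{-n}$, there is a partial matching between the list and $[m]$ with these properties:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item if $p$ is matched to $\alpha$, then $|p-f_\alpha|\le C\eta^{1/4}$ and $w_\alpha\ge1/2$;
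\item at most $C\eta m$ list entries are unmatched;
\item at most $C\sqrt\eta\,m$ indices with $w_\alpha=1$ are unmatched.
\end{enumerate}
\end{lemma}
\begin{proof}
Repeat the following $n^6$ times. Draw $g\sim\normal(0,I_n)$ and take as candidates both signs of a top unit eigenvector of $T(g,\cdot,\cdot)$. Accept a candidate $p$ if $T(p,p,p)\ge1-50\eta$ and its projection on the span of the vectors accepted so far has norm at most $1/10$.

Call $\alpha$ \emph{clean} if $\fro{E(f_\alpha,\cdot,\cdot)}\le\eta$. At most $\eta m$ indices are not clean. Note that $p\mapsto T(p,p,p)$ is $3$-Lipschitz on the sphere.

\emph{Good candidates occur.} Let $\alpha$ be clean with $w_\alpha=1$, and write $f=f_\alpha$ and $g=g_1f+g_\perp$. By (F3) and Markov's inequality, with probability at least $1/2$ we have $\op{T(g_\perp,\cdot,\cdot)}\le2\sqrt{\log n}$ and $|E(f,g_\perp,\cdot)|\le2\eta$. Independently, $g_1\ge3\sqrt{\log n}$ with probability at least $2n^{-5}$.

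On these events, $X=T(g,\cdot,\cdot)/g_1$ satisfies $|Xf-f|\le3\eta$ and $\op{PXP}\le2/3+\eta$, where $P=I-ff^\top$. Its top eigenpair $(\lambda,p)$ has $\lambda\ge1-3\eta$ and $(\lambda-PXP)Pp=\ip pfPXf$. Hence $|Pp|\le10\eta$. One of the two candidates is then within $15\eta$ of $f$ and passes the first test. With probability at least $1-ne^{-n}$, such a candidate occurs for every clean $\alpha$ with $w_\alpha=1$.

\emph{The matching.} An accepted $p$ satisfies $|T(\cdot,p,p)-p|^2\le100\eta$. For clean $\alpha$, taking the inner product with $f_\alpha$ shows that $t=\ip p{f_\alpha}$ obeys $|t-w_\alpha t^2|\le11\sqrt\eta$. So either $|t|\le22\sqrt\eta$, or $w_\alpha t>1/2$ and $t\ge1-22\sqrt\eta$. In the second case match $p$ to $\alpha$. Orthonormality and the projection test make this a matching, and (i) holds.

\emph{Unmatched entries.} Let $T_1=\sum_{\alpha\text{ clean}}w_\alpha f_\alpha^{\otimes3}$, so that $\fro{T-T_1}^2\le4\eta m$. Gram--Schmidt moves each accepted $p$ to a unit vector $q$ with $|p-q|\le0.11$. If $p$ is unmatched, then
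\[
T(q,q,q)\ge0.67-50\eta,\qquad T_1(q,q,q)\le\max_{\alpha\text{ clean}}|\ip q{f_\alpha}|\le0.11+22\sqrt\eta .
\]
So $(T-T_1)(q,q,q)\ge1/2$. The tensors $q^{\otimes3}$ are orthonormal, and Bessel's inequality gives (ii).

\emph{Unmatched indices.} Let $P'$ project on the span of the final list. Its trace is the length of the list, and every matched $\alpha$ has $|P'f_\alpha|^2\ge1-44\sqrt\eta$. By (ii), $\sum_{\alpha\text{ unmatched}}|P'f_\alpha|^2\le C\sqrt\eta\,m$. If a clean $\alpha$ with $w_\alpha=1$ is unmatched, its good candidate failed the projection test, so $|P'f_\alpha|\ge1/20$. This gives (iii).
\end{proof}

Put $A_0=U_0=I$ and $V_{L+1}=Q^{1/2}$. Let $B_{L+1}=Q^{1/2}F_L^{-1}$, which is orthogonal. For $0\le j<\ell\le L+1$ define
\[
W_{\ell j}=V_\ell U_j=B_\ell A_{\ell-1}\cdots B_{j+1}A_j,\qquad\text{so that }\op{W_{\ell j}}\le1 .
\]

\begin{proposition}[Recovering and sorting the neurons]\label{prop:recover}
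From $\hat Q$ and $\hat\Gamma$ one can compute, in time $O(d^{19})$, integers $n_\ell\le d$ and matrices $\hat W_{\ell j}$ with $\op{\hat W_{\ell j}}\le1$ such that the following holds w.h.p. After relabeling the neurons within each layer, there are sets $S_\ell\subset[n_\ell]$, $\ell\in[L]$, for which:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item $n_\ell-|S_\ell|\lesssim\theta d$;
\item $S_\ell$ contains all but $\tO(\theta d)$ of the indices $k$ with $|\mu_{\ell k}|\le\tau s_\ell$;
\item $\fro{\hat W_{\ell j}-S_\ell W_{\ell j}S_j}^2\lesssim\theta d$ for $0\le j<\ell\le L+1$, where $S_0=S_{L+1}=[d]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $v^\circ_\alpha=v_\alpha/|v_\alpha|$ and $\omega_\alpha=\lambda_\alpha|v_\alpha|$.

\emph{Step 1: lifting.} For an order-three tensor $X$ define the order-six tensor
\[
\mathcal R(X)(g_1,\dots,g_6)=\mathrm{tr}\big(X(\cdot,\cdot,g_1)\cdots X(\cdot,\cdot,g_6)\big).
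\]
Telescoping writes $\mathcal R(\hat\Gamma)-\mathcal R(\Gamma)$ as six cycles, each with one factor $\hat\Gamma-\Gamma$. Start from that factor and attach the other five in order. Each attachment applies a flattening of $\Gamma$ or $\hat\Gamma$ to one open index, or to two in the last step, and leaves the other indices alone. It multiplies the Frobenius norm by at most $K_0$. Hence $\mathcal R(\hat\Gamma)\approx\mathcal R(\Gamma)$.

With $\alpha_7=\alpha_1$, we have
\[
\mathcal R(\Gamma)=\sum_{\alpha_1,\dots,\alpha_6}\Big(\prod_{i=1}^6\lambda_{\alpha_i}\ip{v_{\alpha_i}}{u_{\alpha_{i+1}}}\Big)\,v_{\alpha_1}\otimes\dots\otimes v_{\alpha_6}.
\]
At most $C(Ld)^j$ cyclic sequences change value exactly $j\ge2$ times. By Lemma~\ref{lem:geom}, each has squared coefficient $\tO(d^{-j})$. The matrix with columns $v_\alpha$ has operator norm at most $\sqrt L$. So the nonconstant sequences contribute $\tO(1)$ in Frobenius norm, and $\mathcal R(\hat\Gamma)\approx\sum_\alpha\omega_\alpha^6(v^\circ_\alpha)^{\otimes6}$.

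\emph{Step 2: decomposition.} The Gram matrix of the vectors $v_\alpha^\circ\otimes v_\alpha^\circ\in\R^{d^2}$ has off-diagonal entries $\tO(1/d)$, so it is within $\tO(1)$ of $I$ in Frobenius norm. The matrix with these columns therefore has operator norm $\tO(1)$, and its polar factor has orthonormal columns $f_\alpha$ with
\begin{equation}\label{eq:polar}
\sum_\alpha|f_\alpha-v_\alpha^\circ\otimes v_\alpha^\circ|^2\lesssim1 .
\end{equation}
View $\mathcal R(\hat\Gamma)$ as an order-three tensor on $\R^{d^2}$. Replacing one mode at a time gives $\mathcal R(\hat\Gamma)\approx\sum_\alpha\omega_\alpha^6f_\alpha^{\otimes3}$.

Divide $\mathcal R(\hat\Gamma)$ by $\theta^6$, clip the three flattenings at $1$ in turn, and symmetrize. Call the result $T$. These operations send $\sum_\alpha\omega_\alpha^6f_\alpha^{\otimes3}$ exactly to $\sum_\alpha w_\alpha f_\alpha^{\otimes3}$, where $w_\alpha=\min\{1,(\omega_\alpha/\theta)^6\}$. By (F4), $T$ is at squared distance $\tO(\theta^{52}d)$ from this tensor. Apply Lemma~\ref{lem:decomp} with $n=d^2$, $m=Ld$ and $\eta=\theta^{16}$.

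\emph{Step 3: reading a neuron.} Reshape each list entry as a $d\times d$ matrix and let $\hat v$ be its top left singular vector. Put $\hat t=\hat\Gamma(\cdot,\hat v,\hat v)$, and choose the sign of $\hat v$ so that $\hat\omega=\ip{\hat t}{\hat v}>0$. Discard the entry if this product is zero.

By Lemma~\ref{lem:geom}, $\Gamma(\cdot,v_\alpha^\circ,v_\alpha^\circ)=\omega_\alpha|v_\alpha|u_\alpha+\tO(d^{-1/2})$. Indeed, the other $u_{\alpha'}$ have coefficients $\tO(1/d)$ and form a matrix of operator norm $\tO(1)$. Also $\sum_\alpha|(\hat\Gamma-\Gamma)(\cdot,v_\alpha^\circ,v_\alpha^\circ)|^2\lesssim\theta^{64}d$. Combine this with \eqref{eq:polar} and Lemma~\ref{lem:decomp}(i). For all but $\tO(\theta d)$ matched pairs, we have $\omega_\alpha\ge\theta/2$ and
\begin{equation}\label{eq:read}
\hat v=v_\alpha^\circ+O(\theta^4),\qquad\hat\omega=\omega_\alpha+\tO(\theta^4),\qquad\hat t/\hat\omega=|v_\alpha|u_\alpha+\tO(\theta^3).
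\end{equation}
The sign of $\hat v$ is correct because $\ip{\hat t}{v_\alpha^\circ}=\omega_\alpha+\tO(\theta^4)>0$.

\emph{Step 4: finding its layer.} Assign an entry to layer $\ell\in[L]$ if $|\hat t|/\hat\omega$ is within $\theta^2$ of $p_\ell q_\ell$, and discard it if there is no such layer. By Lemma~\ref{lem:geom}, this is correct whenever \eqref{eq:read} holds, except for the tie between layers 1 and 2. Every neuron of layer 1 has $\omega_\alpha=\omega^*:=a_1'(0)/a_1(0)$. Break the tie in favor of layer 1 exactly when $|\hat\omega-\omega^*|\le\theta^3$.

A neuron of layer 2 has $|v_\alpha|=p_2$ and $\lambda_\alpha=\Lambda(\mu_{2k}/s_2)/s_2$, where
\[
\Lambda(t)=\frac{(1-\rho)\varphi(t)}{\rho+(1-\rho)\Pr(G\le t)} .
\]
Since $(\log\Lambda)'=-t-\Lambda$, we have $(\log\Lambda)''=-1$ at every critical point. So $\Lambda$ has one critical point, a nondegenerate maximum, and it vanishes at $\pm\infty$. The set $\{t:|p_2\Lambda(t)/s_2-\omega^*|\le2\theta^3\}$ thus consists of at most two intervals, of total length $O(\theta^{3/2})$. By Lemma~\ref{lem:mf}(c), the tie-break misassigns $\tO(\theta d)$ neurons.

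\emph{Step 5: assembling the matrices.} Call an entry \emph{correct} if it satisfies \eqref{eq:read} and is assigned to the layer of its neuron. Only $\tO(\theta d)$ entries are not correct. If a layer has more than $d$ entries, drop the excess, which is $\tO(\theta d)$. Let $n_\ell$ be the number left. Relabel the neurons so that each correct entry has the index of its neuron, and let $S_\ell$ be the set of these indices. This gives (i).

If $|\mu_{\ell k}|\le\tau s_\ell$, then $\omega_\alpha\ge(1-\rho)\rho^L\varphi(\tau)\ge\theta$, so $w_\alpha=1$. Lemma~\ref{lem:decomp}(iii) then gives (ii).

Let $\hat V_\ell$ have rows $p_\ell\hat v$ and let $\hat U_\ell$ have columns $\hat t/(p_\ell\hat\omega)$, both padded with zeros to size $d\times d$. By the assignment rule, all these vectors have norm $\tO(1)$. Therefore
\[
\fro{\hat V_\ell-S_\ell V_\ell}^2+\fro{\hat U_\ell-U_\ell S_\ell}^2\lesssim\theta d .
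\]
Clip both matrices at $\rho^{-L}$, which preserves this bound. Put $\hat U_0=I$ and $\hat V_{L+1}=\hat Q^{1/2}$. The spectral lower bound gives $\fro{\hat Q^{1/2}-Q^{1/2}}\le\rho^{-L}\fro{\hat Q-Q}$. Let $\hat W_{\ell j}$ be $\hat V_\ell\hat U_j$ clipped at $1$. Since $\op{S_\ell W_{\ell j}S_j}\le1$, (F4) gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}

\paragraph{Step 1: slopes and means}
By Proposition~\ref{prop:recover}(ii) and Lemma~\ref{lem:mf},
\begin{equation}\label{eq:size}
|S_j|/d\ge\Pr(|G|\le c\tau/\ell)-\tO(\theta)\qquad\text{for }\ell\in[L]\text{ and }0\le j\le\ell .
\end{equation}
In particular $d/n_\ell\lesssim1$. Put $n_{L+1}=d$, and let $\hat a_{\ell k}$ be the point of $[\rho,1]$ nearest to $\sqrt{d/n_{\ell+1}}\,|\hat W_{\ell+1,\ell}e_k|$. Since $W_{\ell+1,\ell}=B_{\ell+1}A_\ell$, Proposition~\ref{prop:recover} and Lemma~\ref{lem:blocks} give
\begin{equation}\label{eq:slopes}
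\sum_{k\in S_\ell}\big(\hat a_{\ell k}-a_\ell(\mu_{\ell k})\big)^2\lesssim\theta d .
\end{equation}
For $\ell=L$ the lemma is not needed, because $S_{L+1}=[d]$.

Let $\hat\mu_{\ell k}$ minimize $|a_\ell(\mu)-\hat a_{\ell k}|$ over $|\mu|\le\tau s_\ell$, and let $\mu^\circ_{\ell k}$ be the point of this interval nearest to $\mu_{\ell k}$. On the interval, $a_\ell'\ge c\theta^{1/4}$. Therefore
\begin{equation}\label{eq:means}
\sum_{k\in S_\ell}(\hat\mu_{\ell k}-\mu_{\ell k}^\circ)^2\lesssim\theta^{1/2}d .
\end{equation}

\paragraph{Step 2: the output network}
Let $\chi_{\ell,\mu}=\psi_{\ell,\mu}/a_\ell(\mu)$. It is $\rho^{-1}$-Lipschitz in $t$ and $\tO(1+|t|)$-Lipschitz in $\mu$. Put $r_0=x$, $r_\ell=A_\ell^{-1}\psi_\ell$ and $z_{L+1}=B_{L+1}h_L$. Unrolling \eqref{eq:split} gives the exact identity
\[
\bar z_\ell=\sum_{0\le j<\ell}W_{\ell j}\,\bar r_j,\qquad 1\le\ell\le L+1 .
\]
The algorithm imitates it. Set $\hat r_0=x$ and
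\[
\hat z_\ell=\sum_{0\le j<\ell}\hat W_{\ell j}\hat r_j,\qquad
\hat r_{\ell k}=\mathbf 1\{k\le n_\ell\}\,\chi_{\ell,\hat\mu_{\ell k}}(\hat z_{\ell k}),\qquad
\hat h=M_{L+1}\sqrt d\,e_1+\hat z_{L+1}.
\]
The output is $\hat\Phi=\hat h/|\hat h|$, with $\hat\Phi=e_1$ where $\hat h=0$.

\paragraph{Step 3: neurons with large means are almost linear}
For $\mu\ge\tau s_\ell$, write
\[
\psi_{\ell,\mu}(t)=(1-a_\ell(\mu))t+(1-\rho)\big[(-\mu-t)_+-\E(-\mu-s_\ell G)_+\big].
\]
This and the symmetric formula for $\mu\le-\tau s_\ell$ show that
\[
|\psi_{\ell,\mu}(t)|\le\zeta_\ell(t):=(|t|-\tau s_\ell)_++\theta^{1/4}(1+|t|)\qquad\text{whenever }|\mu|\ge\tau s_\ell .
\]
Given $x$ and the earlier layers, $\bar z_{\ell k}$ is $|\bar h_{\ell-1}(x)|$ times a coordinate of a uniform unit vector. By Lemma~\ref{lem:mf}(b) and $\mathrm{Var}|\bar h_{\ell-1}|\le1$, it can be coupled to $s_\ell G$ with root mean square error $\tO(d^{-1/3})$ over $x$ and $B_\ell$. The function $\zeta_\ell$ is $2$-Lipschitz, and $\E\zeta_\ell(s_\ell G)^2\le C\theta^{1/4}$. By Markov's inequality, w.h.p.
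\begin{equation}\label{eq:tails}
\sum_k\E_x\zeta_\ell(\bar z_{\ell k})^2\le\theta^{1/8}d\qquad\text{for all }\ell\in[L].
\end{equation}

\paragraph{Step 4: propagation of errors}
Let $\Delta_\ell=\ltwo{\hat z_\ell-S_\ell\bar z_\ell}$ and $\varepsilon=\theta^{1/16}\sqrt d$. We claim that for $j\in[L]$,
\begin{equation}\label{eq:resid}
\ltwo{(I-S_j)\bar r_j}\lesssim\varepsilon,\qquad\ltwo{\hat r_j-S_j\bar r_j}\le\rho^{-1}\Delta_j+\tO(\varepsilon).
\end{equation}
For the first bound, \eqref{eq:tails} covers the indices with $|\mu_{jk}|>\tau s_j$. There are $\tO(\theta d)$ other indices outside $S_j$, and each has variance at most $\rho^{-2}$.

For the second, first replace $\hat z_j$ by $S_j\bar z_j$ in the definition of $\hat r_j$, at cost $\rho^{-1}\Delta_j$. The $\tO(\theta d)$ coordinates in $[n_j]\setminus S_j$ are then constants bounded by $\rho^{-1}$. On $S_j$, replace $\hat\mu$ by $\mu^\circ$ using \eqref{eq:means} and $\E\bar z_{jk}^2\le1$. Next replace $\mu^\circ$ by $\mu$ using \eqref{eq:tails}, noting that where they differ both have magnitude at least $\tau s_j$. Finally replace $r_j$ by $\bar r_j$ using \eqref{eq:chain}. This proves \eqref{eq:resid}, whose left sides vanish for $j=0$.

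Now decompose
\[
\hat W_{\ell j}\hat r_j-S_\ell W_{\ell j}\bar r_j=\hat W_{\ell j}(\hat r_j-S_j\bar r_j)+(\hat W_{\ell j}-S_\ell W_{\ell j}S_j)S_j\bar r_j-S_\ell W_{\ell j}(I-S_j)\bar r_j .
\]
The map $\bar r_j$ is centered and $\rho^{-1}$-Lipschitz. By (F1) and Proposition~\ref{prop:recover}(iii), the middle term has $L^2$ norm $\tO(\sqrt{\theta d})$. Since $\hat W_{\ell j}$ and $W_{\ell j}$ have operator norm at most $1$,
\[
\Delta_\ell\le\rho^{-1}\sum_{1\le j<\ell}\Delta_j+\tO(\varepsilon),\qquad\text{and hence}\qquad\Delta_{L+1}\le(1+\rho^{-1})^L\,\tO(\varepsilon)\lesssim\varepsilon .
\]

\paragraph{Step 5: proof of (a)}
Let $O_1$ be a reflection taking $B_{L+1}m_L$ to $|m_L|e_1$, and put $O=O_1B_{L+1}$. Then $Oh_L=|m_L|e_1+O_1\bar z_{L+1}$. By (F1), $\ltwo{(O_1-I)\bar z_{L+1}}\le\fro{O_1-I}\le2$. Lemma~\ref{lem:mf}(b) and Step 4 give $\ltwo{\hat h-Oh_L}^2\lesssim\theta^{1/8}d$.

Pointwise, $|\hat\Phi-O\Phi^\star|\le\min\{2,\ 2|\hat h-Oh_L|/|h_L|\}$. By Lemma~\ref{lem:mf}(b), $|h_L|^2\ge d\gamma^L/2$ except with probability $\tO(d^{-2/3})$ over $x$. Thus $\E|\hat\Phi-O\Phi^\star|^2\lesssim\theta^{1/8}$, and this is at most $d^{-c_1}$. The relabeling of the last layer is absorbed in $O$.

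\paragraph{Step 6: proof of (b)}
Fix the inputs of a fresh prompt. Let $P$ and $\hat P$ be the laws of its labels under the features $O\Phi^\star$ and $\hat\Phi$. Then $P$ is the true law. Conditioning on $w$ and using convexity of relative entropy,
\[
\mathrm{KL}(P\|\hat P)\le\frac1{2\sigma^2}\sum_{i=1}^N|\hat\Phi(x_i)-O\Phi^\star(x_i)|^2 .
\]
Given the earlier labels, $y_i$ is Gaussian under both laws, with means $\hat y_i^{\,\Phi^\star}$ and $\hat y_i^{\,\hat\Phi}$. Its variance under $\hat P$ is at most $1+\sigma^2$. The chain rule for relative entropy gives
\[
\mathrm{KL}(P\|\hat P)\ge\frac1{2(1+\sigma^2)}\sum_{i=1}^N\E_P\big(\hat y_i^{\,\hat\Phi}-\hat y_i^{\,\Phi^\star}\big)^2 .
\]
Average over the inputs and apply (a). \qed

\section{Proofs for Section~\ref{sec:layers}}\label{app:layers}

\subsection{Proof of Theorem~\ref{thm:layers}(a)}

Let $\hat A_0=I$ and $\hat A_\ell=\mathrm{diag}(\hat a_{\ell k})_k$, and output $\hat B_\ell=\hat W_{\ell,\ell-1}\hat A_{\ell-1}^{-1}$. Proposition~\ref{prop:recover}(iii) and \eqref{eq:slopes} give $\fro{\hat B_\ell-S_\ell B_\ell S_{\ell-1}}^2\lesssim\theta d$. Lemma~\ref{lem:blocks} holds for all subsets at once, so it applies to the data-dependent sets $S_\ell$. Together with \eqref{eq:size} and \eqref{eq:square}, it gives
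\[
\err_\ell(\hat B_\ell)\le1-\frac{|S_\ell||S_{\ell-1}|}{d^2}+\tO(\theta^{1/2})\le e^{-c\tau^2/\ell^2}+\tO(\theta^{1/2}).
\]
Since $\tau^2\asymp\log d$, there is a constant $b\in(0,10^{-4}]$ such that the first term is at most $\epsilon^2$, where $\epsilon=d^{-b/\ell^2}$. As $\ell\le\log d$, we have $\epsilon-\epsilon^2\ge cd^{-b}/\log d$, which exceeds the second term. Hence $\err_\ell(\hat B_\ell)\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:layers}(b)}

In this subsection constants may also depend on $K$. Let $\tau'=C'\sqrt{\log d}$ for a large constant $C'$. For $2\le j\le L$ define
\[
I_j^\pm=\{k:\pm\mu_{jk}\ge\tau's_j\},\qquad I_j=[d]\setminus(I_j^+\cup I_j^-).
\]
Let $\mathcal V_j^\pm$ be the space of vectors supported on $I_j^\pm$ and orthogonal to $\mu_j$. Let $\mathcal G_j=SO(\mathcal V_j^+)\times SO(\mathcal V_j^-)$ act on $\R^d$, fixing the orthogonal complement of these two spaces. To \emph{rotate layer $j$} is to draw a Haar element $O\in\mathcal G_j$ and replace $(B_j,B_{j+1})$ by $(OB_j,B_{j+1}O^\top)$. For $j=L$, replace $B_L$ by $OB_L$ and every task vector $w$ by $Ow$. Inputs and noise are kept.

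\begin{lemma}[Undetectable rotations]\label{lem:rotate}
Rotating layer $j$ preserves the joint law of the weights, task vectors, inputs and noise. W.h.p.\ it changes none of the at most $d^K$ labels.
\end{lemma}
\begin{proof}
Write $m=m_{j-1}$. Given the earlier layers and $\mu_j$, the matrix $B_j$ is uniform on $\{B\in O(d):Bm=\mu_j\}$. This law is invariant under left multiplication by $\mathcal G_j$, which fixes $\mu_j$. Given $B_1,\dots,B_j$ and $O$, the matrix $B_{j+1}O^\top$ is still Haar. For $j=L$, the vectors $Ow$ are still independent standard Gaussians. This proves the first claim.

Condition on $B_1,\dots,B_{j-1}$ satisfying Lemma~\ref{lem:mf}(b). Then $s_j\sqrt d$ and $|m|$ both exceed $d^{0.49}$. By Gaussian concentration and a union bound, w.h.p.\ every input $x$ of the sample has, with $h=h_{j-1}(x)$,
\[
|h-m|\le2s_j\sqrt d,\qquad\ip hm\ge|m|^2/2 .
\]
Let $h^\perp$ be the component of $h$ orthogonal to $m$, so that $|h^\perp|\le2s_j\sqrt d$. If $b$ is row $k$ of $B_j$, then
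\[
z_{jk}(x)=\mu_{jk}\frac{\ip hm}{|m|^2}+\ip b{h^\perp}.
\]
Given $\mu_{jk}$, the component of $b$ orthogonal to $m$ is uniform on a sphere of radius at most $1$. By (F2), $|\ip b{h^\perp}|\ge\tau's_j/2$ has conditional probability at most $2e^{-c\tau'^2}\le d^{-K-2}$. So w.h.p.\ every neuron in $I_j^\pm$ has sign $\pm$ on every input of the sample.

The rotated network has the same law and the same $\mu_j$, so w.h.p.\ it has this property too. When both networks do, $\sigma_\rho$ acts in both as the identity on the block $I_j^+$ and as multiplication by $\rho$ on the block $I_j^-$. Hence $\sigma_\rho(Oz_j)=O\sigma_\rho(z_j)$ on the sample. The change in the next layer, or in the task vectors, cancels $O$.
\end{proof}

Let $\ell\ge\ell_0\ge3$. By Lemma~\ref{lem:mf}(a), there is $u=C\sqrt{\log d}/\ell$ with $\tau's_j/M_j\le u$ for $j\in\{\ell-1,\ell\}$. Put $\epsilon=e^{-u^2}=d^{-C^2/\ell^2}$, and choose $\ell_0$ so that $\epsilon\ge d^{-1/20}$. By \eqref{eq:square}, $\Pr(G\ge u)\ge\epsilon/4$. Lemma~\ref{lem:mf}(c) then shows that w.h.p., for both values of $j$,
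\begin{equation}\label{eq:counts}
|I_j|/d\le\Pr(|G|\le u)+\tO(d^{-1/3}),\qquad\dim\mathcal V_j^\pm\ge d^{0.9}.
\end{equation}

Draw a network and a sample, and compute $\hat B$. Then rotate layer $\ell$ by $O$, and afterwards rotate layer $\ell-1$ by $O'$. The first rotation does not change $\mu_{\ell-1}$. So, given the original network, the sample and $\hat B$, the matrices $O$ and $O'$ are independent Haar elements of $\mathcal G_\ell$ and $\mathcal G_{\ell-1}$. The new $\ell$-th layer is $B'=OB_\ell O'^\top$.

By Lemma~\ref{lem:rotate}, the new network and sample have the original law, and w.h.p.\ the sample is unchanged. Run with the same internal randomness, the estimator then returns the same $\hat B$. It therefore suffices to bound from below the error of $\hat B$ against $B'$.

If $\fro{\hat B}>2\sqrt d$, that error is at least $1$. Otherwise, let $Z$ be any of the at most $(d!)^2$ matrices obtained by permuting the rows and columns of $\hat B$. The function $\ip Z{OB_\ell O'^\top}$ is $C\sqrt d$-Lipschitz in $(O,O')$. Its mean is $\ip Z{PB_\ell P'}$, where $P=\E O$ and $P'=\E O'$ are the projectors on the fixed spaces of the two groups. By (F2) and \eqref{eq:counts}, it exceeds its mean by $d^{3/4}$ with probability at most $2e^{-cd^{1.4}}$. This survives the union bound over $Z$. So w.h.p., for every such $Z$,
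\[
\fro{Z-B'}^2\ge\fro Z^2-2\ip Z{PB_\ell P'}+d-2d^{3/4}\ge d-\fro{PB_\ell P'}^2-2d^{3/4}.
\]
The matrix $P$ is the sum of the coordinate projector $I_\ell$ and a rank-two projector orthogonal to it, and likewise for $P'$ and $I_{\ell-1}$. Hence $\fro{PB_\ell P'}^2\le\fro{I_\ell B_\ell I_{\ell-1}}^2+4$. By Lemma~\ref{lem:blocks}, \eqref{eq:counts} and \eqref{eq:square}, the error is at least
\[
1-\Pr(|G|\le u)^2-Cd^{-1/4}\ \ge\ \epsilon-Cd^{-1/4}\ \ge\ \epsilon^2 .
\]
The last step uses $\epsilon(1-\epsilon)\ge cd^{-1/20}/\log d$, which holds because $\ell\le\log d$. Since $\epsilon^2=d^{-O(1/\ell^2)}$, the theorem follows. \qed

\end{document}
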